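# Approximating Convex Sets of Probabilities by Jeffrey Updating of Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Start with a belief function on an enlargement of a finite frame. Apply one sequence of two-cell Jeffrey updates to each compatible probability function, and read the results on the original frame. The enlargement, the belief function and the evidence may all be chosen freely. Three results are proved about this procedure. (1) It approximates every closed convex set of probability functions as closely as we please. (2) For any fixed error $0<\varepsilon<1/2$ in the probability intervals, the number of updates required in the worst case for the convex hull of $M$ probability functions is
$$\sqrt{\log_2 M}+\tfrac14\log_2\log_2 M+O_\varepsilon(1).$$
For arbitrary closed convex sets on $n$ atoms it is of order $\sqrt n$. (3) Uncertain evidence cannot in general be compressed. For each such $\varepsilon$ and every $T$, some sequence of $T+O_\varepsilon(1)$ updates yields intervals that no belief function followed by $T$ updates matches within $\varepsilon$.

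---

**1.** Kyburg (1984) compares the Dempster/Shafer and convex Bayesian treatments of evidence by way of two observations. The first is that belief functions correspond to special convex sets of probability functions. The second is that uncertain evidence can be traded for certain evidence on a larger frame. His Lemma 1 makes the trade for a belief function updated by Dempster's rule. His Lemma 2 makes it for a single probability function updated by the rule of Jeffrey (1965).

It is natural to hope for a statement covering the remaining case, in which the initial state is a belief function and Jeffrey's rule is applied to each member of its convex set. Can the result be obtained from another belief function by conditioning on certain evidence? Failing that, can a long sequence of uncertain observations be replaced by a short one, or at least be relied on to leave us near the special class in which we began?

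We shall see that all three answers are negative, and we shall measure the failure to within a bounded number of observations. Given a suitable enlarged frame, prior and evidence, order $\sqrt n$ observations suffice to produce the intervals of any convex set on $n$ atoms, to any fixed accuracy. For errors below $1/2$, that many are sometimes needed.

**2.** For certain evidence the special class is stable. If $\mathrm{Bel}(E)>0$, the lower envelope of the conditional probabilities given $E$ is again a belief function (Fagin and Halpern, 1991; Jaffray, 1992). For a single prior, the reduction of Jeffrey's rule to conditioning is treated by Diaconis and Zabell (1982).

Jeffrey's rule has also been studied for sets of probabilities. Škulj (2006) finds neighbourhood models that are closed under it. Tabia (2022) and Miranda and Van Camp (2023) formulate versions for several imprecise models. Stewart and Ojea Quintana (2018) show that it does not commute with taking convex hulls. Closest to our setting, Caprio and Gong (2023) apply successive Jeffrey updates to a set of priors and bound the resulting lower and upper probabilities. I know of no earlier determination of what can be approximately reached from a belief function, or of how many updates it takes.

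The lower bound below follows a plan used for coverage functions, which are unnormalized plausibility functions. These have short approximate descriptions (Badanidiyuru et al., 2012), and so cannot approximate all members of a sufficiently rich family (Balcan and Harvey, 2011; Devanur et al., 2013). That argument concerns the case of no updating. The difficulty here is that updating can magnify an arbitrarily small mass, and that different members of the convex set magnify different masses. Other borrowed tools are credited where they are used.

**3.** All frames are finite, and logarithms are to base 2. A mass function $m$ assigns nonnegative numbers with sum 1 to the nonempty subsets of a frame $\Omega$. Sets of positive mass are *focal*. We write
$$\mathrm{Bel}(X)=\sum_{F\subseteq X}m(F),\qquad \mathrm{Pl}(X)=\sum_{F\cap X\ne\emptyset}m(F).$$
The *core* of $m$ is the set of probability functions $P\ge \mathrm{Bel}$. Equivalently, it consists of all results of distributing each mass $m(F)$ among the atoms of $F$ (Dempster, 1967).

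A *step* is a pair $(E,q)$ with $E\subseteq\Omega$ and $0<q\le1$. It replaces $P$ by
$$q\,P(\cdot\mid E)+(1-q)\,P(\cdot\mid \bar E).$$
For $q<1$ it is defined when $0<P(E)<1$. For $q=1$ it is ordinary conditioning, defined when $P(E)>0$.

A *$T$-step model* over $\Theta$ consists of a frame $\Omega$, a map $\pi:\Omega\to\Theta$, a mass function on $\Omega$, and a sequence of $T$ steps. A probability function is *admissible* if the successive steps are all defined for it. The *outcome* of the model is obtained by updating each admissible member of the core and taking its image under $\pi$. We require the outcome to be nonempty. No convex hull is taken between steps.¹ Since $(\Omega,1)$ changes nothing, a model can always be lengthened.

Put $\|P-Q\|=\max_A|P(A)-Q(A)|$. The *interval distance* between two sets of probability functions on $\Theta$ is
$$d(S,S')=\max_{A\subseteq\Theta}\Big|\sup_{Q\in S}Q(A)-\sup_{Q\in S'}Q(A)\Big|.$$
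By complementation it compares lower endpoints as well as upper ones. It is unaffected by taking closed convex hulls.

An example shows how uncertain evidence takes us outside the belief functions. Let $\Omega$ consist of two copies of $\Theta$ and two further atoms $a,b$. Before normalization, give the singletons of the two copies the masses prescribed by probability functions $Q_1$ and $Q_2$, and give $\{a,b\}$ the mass $W$. Move the probability of the first copy together with $a$ to $1/2$. Then condition on the union of the copies.

A member of the core that gives $y\in[0,W]$ to $a$ ends as
$$\frac{1+W-y}{W+2}\,Q_1+\frac{1+y}{W+2}\,Q_2 .$$
For large $W$ we obtain nearly the whole segment from $Q_1$ to $Q_2$. Seidenfeld's example of a lower probability that is not a belief function (Kyburg, 1984, note 3) comes from such a segment.

The example suggests spending one step on each binary digit of an index, and thus about $\log M$ steps on $M$ probability functions. The correct number is much smaller. For $M\ge2$ put
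$$\varphi(M)=\sqrt{\log M}+\tfrac14\log\log M .$$

**4.** The saving comes from using Boolean threshold functions as indices. A threshold function is the sign pattern on $\{0,1\}^k$ of an affine function that has no zero there. The logarithm of the number of threshold functions is
$$k^2-k\log k+O(k). \tag{1}$$
The first term is due to Zuev (1989), and the full estimate to Kahn, Komlós and Szemerédi (1995, Section 4). The square root of (1) is $k-\frac12\log k+O(1)$. Hence there are at least $M$ threshold functions for some $k\le\varphi(M)+O(1)$.

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $Q_1,\dots,Q_M$, $M\ge2$, be probability functions on $\Theta$, and let $0<\varepsilon<1/2$. Then there is a model with at most $\varphi(M)+C\log(1/\varepsilon)$ steps such that

(a) every member of its core is admissible;

(b) every member of its outcome is within $\varepsilon$, in the norm $\|\cdot\|$, of the convex hull of the $Q_i$;

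(c) every $Q_i$ is within $\varepsilon$ of a member of its outcome.

In particular, the outcome is within interval distance $\varepsilon$ of the convex hull.

**Proof:** Put $\eta=\varepsilon/4$. Let $h$ be least such that $H=2^h-1\ge2/\eta^2$. Let $r\ge3$ be least such that there are at least $M$ threshold functions of $r-2$ variables. We shall use $r+2h+4$ steps, which is within the stated bound.

*The indices.* Let $D$ be $\{0,1\}^r$ with its two constant vectors removed. Call $U\subseteq D$ a *selector* if it contains exactly one vector from each complementary pair $c,\bar c$. Let $\mathcal U$ be the set of selectors. If $z\in\mathbb R^r$ has coordinate sum zero and $z\cdot c\ne0$ throughout $D$, then
$$U(z)=\{c\in D:z\cdot c>0\}$$
is a selector.

Every threshold function of $r-2$ variables occurs as the restriction of some $U(z)$ to the vectors with $c_{r-1}=1$, $c_r=0$. Indeed, use $z_1,\dots,z_{r-2}$ as its coefficients and $z_{r-1}$ as its constant term. Choose $z_r$ to make the sum zero, and perturb slightly within that hyperplane.

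We therefore have $M$ distinct selectors $U_i=U(z^i)$. Set $Q_{U_i}=Q_i$, and set $Q_U=Q_1$ for every other selector.

*The prior.* Let $\Omega$ be the disjoint union of $\Theta$, a second copy $\Theta'$, the set $D$, the set $G=\{0,1\}^{r-1}$, and atoms $a_0,b_0,\dots,a_h,b_h$. The map $\pi$ is the natural one on $\Theta\cup\Theta'$ and is arbitrary elsewhere. Before normalization the masses are
$$m(U\cup\{\theta\})=Q_U(\theta)\quad(U\in\mathcal U,\ \theta\in\Theta),\qquad m(\{\theta'\})=\eta Q_1(\theta),\qquad m(G)=W,$$
$$m(\{a_0\})=5,\qquad m(\{b_0\})=1,\qquad m(\{a_j\})=m(\{b_j\})=\delta\quad(1\le j\le h).$$
We shall first choose $W$ large, and then $\delta\in(0,1)$ small.

We work with unnormalized weights $\mu$. A step $(E,q)$ with $q<1$ multiplies the weights in $E$ by
$$\frac q{1-q}\cdot\frac{\mu(\bar E)}{\mu(E)}$$
and leaves the others alone. Conditioning deletes the atoms outside $E$.

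Suppose $a,b\notin X$. A *transfer from $(a,b)$ to $X$* is the step $(\{a,b\},1-\delta)$ followed by the step $(X\cup\{b\},1/2)$. The first preserves the ratio $\rho=\mu(a)/\mu(b)$ and leaves probability $\delta$ for all other atoms. The second therefore multiplies the weights in $X$ by $\rho+o(1)$ as $\delta\to0$, uniformly for $\rho$ in a compact subset of $(0,\infty)$. Weights outside $X\cup\{a,b\}$ are unchanged.

*The evidence.* There are six stages.

(i) For $t=1,\dots,r-1$, take the step $(\{b_0\}\cup\{c\in D\cup G:c_t=1\},\,1/2)$.

(ii) Transfer from $(a_0,b_0)$ to $\{c\in D:c_r=1\}$.

(iii) Condition on the complement of $G\cup\{a_0,b_0\}$.

(iv) Take the step $(\Theta'\cup\{a_1,\dots,a_h\},\ \eta/(1+\eta))$.

(v) For $j=1,\dots,h$, transfer from $(a_j,b_j)$ to $\Theta'\cup\{a_{j+1},\dots,a_h\}$.

(vi) Condition on $\Theta\cup D\cup\Theta'$.

Every event that needs positive probability contains an undeleted atom whose singleton is focal. This proves (a).

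*The effect of the evidence.* Table I records the following computation. Fix $W$, and let $\mu$ be any member of the unnormalized core. Let $x_1,\dots,x_{r-1}$ be the multipliers in stage (i). The initial total weight is bounded, and $a_0,b_0$ lie on opposite sides of each of these steps. By induction, the multipliers lie in a compact subset of $(0,\infty)$ that is independent of $\mu$ and $\delta$. Consequently all the $o(1)$ terms below are uniform in $\mu$.

The multiplier transferred in stage (ii) is $x_r=5/(x_1\cdots x_{r-1})+o(1)$. Thus for small $\delta$,
$$x_1\cdots x_r\ge4. \tag{2}$$
Write $x^c=\prod_t x_t^{c_t}$. After stage (ii) the weights on $\Theta\cup D$ never change again. Their total is
$$s=\mu(\Theta)+\sum_{c\in D}x^c\mu(c).$$
Let $R$ be the image under $\pi$ of these weights, divided by $s$.

By (2), $x^cx^{\bar c}\ge4$ for all $c$. So some selector $U$ has $x^c\ge2$ for every $c\in U$. The focal sets $U\cup\{\theta\}$ have total mass 1. Suppose that, in forming $\mu$, they give a total of $\ell$ to atoms of $U$. The remainder is a measure $\nu\le Q_U$ on $\Theta$, of total $1-\ell$. Hence $s\ge(1-\ell)+2\ell=1+\ell$. Both $R$ and $Q_U$ dominate $\nu/s$, so
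$$s\ge1,\qquad \|R-Q_U\|\le1-\frac{1-\ell}{s}\le2(s-1). \tag{3}$$

The multiplier in stage (iv) is $\eta(s+h\delta)/(\eta+h\delta)=s+o(1)$. By induction, the $j$th transfer in stage (v) has multiplier $s^{2^{j-1}}+o(1)$. The final weight of $\Theta'$ is therefore $\eta s^{2^h}+o(1)$, and $\mu$ ends as
$$\frac{R+\eta s^HQ_1}{1+\eta s^H}+o(1). \tag{4}$$

Replacing $R$ by $Q_U$ in the fraction gives a point of the convex hull. By (3) and the inequality $s^H\ge H(s-1)$, the replacement moves it by at most
$$\frac{2(s-1)}{1+\eta s^H}\le\frac2{\eta H}\le\eta .$$
This proves (b), for every $W$ and all sufficiently small $\delta$.

For (c), fix $i$. Multiply $z=z^i$ by a positive constant large enough that
$$5\cdot2^{z\cdot c}<\frac1{H|\mathcal U|}\qquad(c\in D\setminus U_i).$$
Choose $\mu$ as follows. The mass of $U_i\cup\{\theta\}$ goes to $\theta$. For $U\ne U_i$, the mass of $U\cup\{\theta\}$ goes to a point of $U\setminus U_i$, which exists because selectors have equal size. The mass of $G$ is spread over its atoms $g$ in proportion to $\prod_{t<r}2^{-z_tg_t}$.

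As $W\to\infty$ this product measure dominates stage (i). So $x_t\to2^{z_t}$ for $t<r$, uniformly in $\delta$, and $5/(x_1\cdots x_{r-1})\to5\cdot2^{z_r}$. For large $W$ and then small $\delta$, we obtain $x^c<1/(H|\mathcal U|)$ on $D\setminus U_i$.

It follows that $s\le1+1/H$ and $R\ge Q_i/s$. By (4), the final probability function is within $1/H+e\eta+o(1)$ of $Q_i$, and $1/H+e\eta<3\eta$. There are finitely many $i$, so one choice of $W$ and $\delta$ serves for all of them and for (b).² ∎

**5.** To show that no cleverer prior does substantially better, we need two reductions. This section shows that any model can be imitated by one with a limited number of focal sets. The next counts what such models can do.

Let $|\Theta|=n$ and $T\ge1$, and put
$$\Gamma(T)=2^{T^2-T\log T}.$$
Send each atom $\omega$ to $\pi(\omega)$ together with the list of its memberships in the $T$ events. This map takes the core onto the core of the image mass function, and commutes with the steps. We may therefore suppose that
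$$\Omega=\Theta\times\{0,1\}^T,\qquad N=|\Omega|=n2^T,$$
and that the $t$th event consists of the atoms $\omega=(\theta,c)$ with $c_t=1$.

Write $q_t(1)=q_t$ and $q_t(0)=1-q_t$. Call the value $b$ *live* at step $t$ if $q_t(b)>0$. For admissible $P$, let $P_t$ be the result of the first $t$ steps, and let $p_t(b)=P_{t-1}(c_t=b)$. Then $P_t=L_tP$, where
$$L_t(\omega)=\prod_{j\le t}\lambda_j(c_j),\qquad \lambda_j(b)=\begin{cases}q_j(b)/p_j(b)&b\text{ live at step }j,\\0&\text{otherwise.}\end{cases} \tag{5}$$

Put $w_0=1$. For $t\ge1$ put
$$w_t(\omega)=\frac{\prod_{j<t}q_j(c_j)}{\prod_{j\le t}p_j(c_j)} \tag{6}$$
if $c_1,\dots,c_t$ are all live, and $w_t(\omega)=0$ otherwise. The function $w=\max_{0\le t\le T} w_t$ depends on $P$. It measures how much an error at each atom can matter.

When $c_t$ is live, $w_t=L_{t-1}/p_t(c_t)$. Thus $\sum_\omega w_t(\omega)P(\omega)\le2$, and
$$L_T\le w,\qquad \sum_\omega w(\omega)P(\omega)\le2T+1. \tag{7}$$

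**Lemma 1:** Let $P$ be admissible, and let $P'$ be a probability function with
$$\sum_\omega w(\omega)|P'(\omega)-P(\omega)|\le\beta\le1/2.$$
Then $P'$ is admissible, and $\|P'_T-P_T\|\le2^{T+1}\beta$.

**Proof:** Put $\gamma_t=2\beta(2^t-1)$. We show by induction that the first $t$ steps are defined for $P'$, and that its multiplier satisfies $e^{-\gamma_t}L_t\le L'_t\le e^{\gamma_t}L_t$. This is trivial for $t=0$.

For live $b$, the hypothesis gives
$$|(L_{t-1}P')(c_t=b)-p_t(b)|\le\beta p_t(b).$$
Since $[1-\beta,1+\beta]\subseteq[e^{-2\beta},e^{2\beta}]$, the number $p'_t(b)$ is within a factor $e^{\gamma_{t-1}+2\beta}$ of $p_t(b)$. In particular it is positive. Equation (5) completes the induction, because $\gamma_t=2\gamma_{t-1}+2\beta$.

For every $X$ we now have
$$P'_T(X)\ge e^{-\gamma_T}(P_T(X)-\beta)\ge P_T(X)-\beta-\gamma_T.$$
Apply this also to $\bar X$. ∎

**Lemma 2:** Given $q_1,\dots,q_T$, there is a family $\mathcal V$ of at most $\Gamma(T)2^{O(T)}$ subsets of $\Omega$ with the following property. For every admissible $P$ there is a function $v$ such that $2^{-T}w\le v\le w$ and every set $\{v\ge\tau\}$, $\tau>0$, belongs to $\mathcal V$.

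**Proof:** For each $j$ choose $b_j$ with $p_j(b_j)\ge1/2$. Obtain $v_t$ from (6) by replacing each $p_j(b_j)$ by 1. Put $v_0=1$ and $v=\max_t v_t$. Then $2^{-T}w\le v\le w$.

Fix one of the $2^T$ choices of $(b_j)$. Let $y_j=\log p_j(1-b_j)$ if $1-b_j$ is live, and let $y_j=0$ otherwise. Whether $v_t(\omega)$ vanishes does not depend on $P$. If it does not vanish, $\log v_t(\omega)-\log\tau$ is an affine function of $(y_1,\dots,y_T,\log\tau)$, determined by the prefix $(c_1,\dots,c_t)$.

There are fewer than $2^{T+1}$ prefixes, and the signs of these affine functions determine $\{v\ge\tau\}$. By the usual count of faces of a hyperplane arrangement, $K\ge k$ affine functions on $\mathbb R^k$ have at most $\sum_{j\le k}2^j\binom Kj\le(2eK/k)^k$ sign vectors. The number of possible sets is therefore at most
$$2^T\left(\frac{2e\,2^{T+1}}{T+1}\right)^{T+1}=\Gamma(T)2^{O(T)}.\qquad∎$$

The next lemma uses importance sampling in the manner of Benczúr and Karger (1996) and Langberg and Schulman (2010).

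**Lemma 3:** Let $\mathcal V$ be a family of subsets of $\Omega$, and let $0<\eta\le1$. For every mass function $m$ there is a mass function $m'$ with $O(N(N+|\mathcal V|)/\eta^2)$ focal sets such that

(a) $\mathrm{Pl}'(X)\ge(1-\eta)\mathrm{Pl}(X)$ for all $X$;

(b) $\mathrm{Bel}'(X)\le\mathrm{Bel}(X)+\eta\,\mathrm{Bel}(V)$ whenever $X\subseteq V\in\mathcal V$;

(c) both statements also hold with $m$ and $m'$ exchanged.

**Proof:** Put $\alpha=\eta/8$ and $\kappa=15N/\alpha^2$. For focal $F$ let
$$\sigma(F)=\sum_{\omega\in F}\frac{m(F)}{\mathrm{Pl}(\{\omega\})}+\sum_{V\in\mathcal V,\ F\subseteq V}\frac{m(F)}{\mathrm{Bel}(V)}.$$
Then $\sum_F\sigma(F)\le N+|\mathcal V|$. Retain each $F$ independently with probability $\min(1,\kappa\sigma(F))$, and divide each retained mass by that probability.

Consider the sum defining $\mathrm{Pl}(X)$, with $B=\mathrm{Pl}(X)$, or the sum defining $\mathrm{Bel}(X)$ for $X\subseteq V\in\mathcal V$, with $B=\mathrm{Bel}(V)$. If $B=0$ the sum remains zero. Otherwise the sampled sum has the correct expectation, which is at most $B$. Each of its nonconstant terms lies in $[0,B/\kappa]$, because $\sigma(F)\ge m(F)/B$. Its variance is thus at most $B^2/\kappa$.

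By Bernstein's inequality, its error exceeds $\alpha B$ with probability at most $2e^{-\alpha^2\kappa/3}=2e^{-5N}$. There are at most $2\cdot4^N$ such requirements, so all hold with probability greater than $1/2$. By Markov's inequality, at most $2\kappa(N+|\mathcal V|)$ sets are retained with probability at least $1/2$. Take a sample with both properties.

Its total mass is within $\alpha$ of 1. After normalization each error is at most $2\alpha B/(1-\alpha)\le3\alpha B$, which gives (a) and (b). The new value $B'$ of $B$ is at least $(1-3\alpha)B$. Each error is therefore also at most $\eta B'$, which gives (c). ∎

**Lemma 4:** Let $0<\zeta<1$. For every $T$-step model over $\Theta$ there is a $T$-step model with at most
$$\Gamma(T)\,2^{O(T)}\,n^4/\zeta^2$$
focal sets, such that each member of either outcome is within $\zeta$ of a member of the other.

**Proof:** Keep the same steps. Take $\mathcal V$ from Lemma 2, and take $m'$ from Lemma 3 with
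$$\eta=\frac{\zeta}{(2T+1)4^{T+1}N}.$$
The number of focal sets is as stated. Let $P$ be an admissible member of the core of $m$, with associated functions $w$ and $v$. Define measures $f\le g$ by
$$f(\omega)=(1-\eta)P(\omega),\qquad g(\omega)=P(\omega)+\frac{\eta(2T+1)}{v(\omega)}.$$

By Lemma 3(a), $f(X)\le\mathrm{Pl}'(X)$ for all $X$. For nonempty $X$, let $\tau=\min_Xv$ and $V=\{v\ge\tau\}$. Then $X\subseteq V\in\mathcal V$, and (7) gives $\mathrm{Bel}(V)\le P(V)\le(2T+1)/\tau$. By Lemma 3(b),
$$\mathrm{Bel}'(X)\le P(X)+\eta(2T+1)/\tau\le g(X).$$

These two inequalities imply that the core of $m'$ contains some $P'$ with $f\le P'\le g$. This is a case of the linking property of Frank and Tardos (1988), and a direct argument is short. For any real function $y=y^+-y^-$ on $\Omega$, the minimum of $y\cdot P'$ over that core is
$$\sum_Fm'(F)\min_Fy=\int_0^\infty\big(\mathrm{Bel}'(y>t)-\mathrm{Pl}'(y<-t)\big)\,dt\le y^+\!\cdot g-y^-\!\cdot f.$$
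The right side is the maximum of the same linear functional over the box $[f,g]$. The core and the box are compact convex sets that cannot be strictly separated, so they meet.

For this $P'$, inequality (7) and $w\le2^Tv$ give
$$\sum_\omega w(\omega)|P'(\omega)-P(\omega)|\le\eta(2T+1)(1+2^TN)\le\zeta\,2^{-T-1}.$$
By Lemma 1, $P'$ is admissible and $\|P'_T-P_T\|\le\zeta$. The family $\mathcal V$ does not depend on the prior, so Lemma 3(c) gives the converse in the same way. ∎

**6.** A limited number of focal sets does not yet give a short description, since the masses and the $q_t$ may be arbitrarily small. We count sign patterns instead, as Goldberg and Jerrum (1995) do for classes with real parameters. Two standard facts are needed (Basu, Pollack and Roy, 2006, Chapters 5, 7 and 11). Their implied constants are absolute.

*Projection* (Collins, 1975). Given $K$ real polynomials of degree at most $\Delta$ on $\mathbb R^{j+1}$, there are $(2K\Delta)^{O(1)}$ polynomials of degree at most $2\Delta^2$ on $\mathbb R^j$ with the following property. Suppose the new polynomials have constant signs on a connected semialgebraic set $Z$. Then $Z\times\mathbb R$ splits into finitely many connected semialgebraic sets, each projecting onto $Z$, on which the original polynomials have constant signs.

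*Counting* (Pollack and Roy, 1993). The sets on which $K$ polynomials of degree at most $\Delta$ on $\mathbb R^j$ take prescribed signs have altogether at most $(O(K\Delta))^j$ connected components.

Fix $u\in(0,1)$. The *pattern* of a model is the family of those $A\subseteq\Theta$ for which some member $Q$ of the outcome has $Q(A)\ge u$.

**Lemma 5:** The logarithm of the number of patterns of $T$-step models over $\Theta$ with at most $k$ focal sets is at most $k\,n^2\,2^{O(T)}$.

**Proof:** Fix a list of $k$ sets that includes the focal sets, and fix which $q_t$ equal 1. There are at most $2^{Nk+T}$ choices. A model is then specified by a point $\xi\in\mathbb R^{k+T}$, consisting of its masses and its $q_t$.

Regard the $2T$ numbers $\lambda_t(b)$ as unknowns, and put $L_t=\prod_{j\le t}\lambda_j(c_j)$. A set $A$ belongs to the pattern exactly when there is a $\lambda$, positive at live values and zero elsewhere, for which the following system in $P\in\mathbb R^\Omega$ is solvable:
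$$P(\Omega)=1,\qquad P(X)\ge\mathrm{Bel}(X)\ \text{ for all }X,$$
$$(L_tP)(c_t=b)=q_t(b)\ \text{ for all }t,b,\qquad (L_TP)(A\times\{0,1\}^T)\ge u.$$
Indeed, the equations force $P$ to be admissible and $\lambda$ to be as in (5), by induction on $t$.

The system is linear in $P$. Collect its rows, for all $A$ together, in one augmented matrix. This has $2^{O(N)}$ rows and $N+1$ columns, and its entries are polynomials in $(\xi,\lambda)$ of degree at most $T$. By Farkas' lemma and Cramer's rule, the signs of its minors determine which subsystems are solvable.

Let $\mathcal F$ consist of these minors and the coordinates of $\lambda$. It has $2^{O(N^2)}$ members, of degree at most $T(N+1)$. The pattern at $\xi$ is determined by the set of sign vectors that $\mathcal F$ takes as $\lambda$ varies.

Apply the projection fact $2T$ times to eliminate $\lambda$. Each application multiplies $\log(2K\Delta)$ by at most a constant. We obtain a family of polynomials in $\xi$ with
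$$\log(2K\Delta)\le2^{O(T)}N^2=2^{O(T)}n^2.$$
On a connected component of any of its sign conditions, the set of sign vectors of $\mathcal F$ is constant. All models in that component therefore have the same pattern.

By the counting fact, the logarithm of the number of components is at most $(k+T)2^{O(T)}n^2$. Adding $Nk+T$ gives the result. ∎

**Theorem 2:** For every $0<\varepsilon<1/2$ there is a constant $C_\varepsilon$ with the following property. For every $M\ge2$ there is a set $S$ of at most $M$ probability functions, on a frame of $O_\varepsilon(\log M)$ atoms, such that every model whose outcome is within interval distance $\varepsilon$ of $S$ has at least $\varphi(M)-C_\varepsilon$ steps.

**Proof:** Fix $0<\gamma<1-2\varepsilon$. Suppose that $A_1,\dots,A_M$ are nonempty subsets of an $n$-element frame, all of the same size, with $|A_i\cap A_j|\le\gamma|A_i|$ for $i\ne j$. Let $Q_i$ be uniform on $A_i$. For nonempty $I\subseteq\{1,\dots,M\}$, put $S_I=\{Q_i:i\in I\}$. The upper probability of $A_i$ under $S_I$ is 1 if $i\in I$, and at most $\gamma$ otherwise.

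Let $T\ge1$ be such that every $S_I$ is within interval distance $\varepsilon$ of a $T$-step outcome. Put $u=(1+\gamma)/2$ and $\zeta=(1-\gamma-2\varepsilon)/4$, so that
$$\gamma+\varepsilon+\zeta<u<1-\varepsilon-\zeta .$$
Replace each model by the one supplied by Lemma 4. The pattern of the new model for $S_I$ contains $A_i$ exactly when $i\in I$. This gives $2^M-1$ distinct patterns, and Lemma 5 yields
$$M-1\le\Gamma(T)\,2^{O(T)}\,n^6/\zeta^2. \tag{8}$$

It remains to choose the sets. Take $\gamma=1/2-\varepsilon$, and consider words of length $l$ over an alphabet of size $a=\lceil2/\gamma\rceil$. By Hoeffding's inequality, the fraction of words agreeing with a given word in more than $\gamma l$ places is at most $e^{-\gamma^2l/2}$. For some $l=O_\varepsilon(\log M)$, greedy selection therefore gives $M$ words with pairwise agreement at most $\gamma l$. Their graphs are suitable sets $A_i$, in a frame of $n=al$ atoms.

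Write $L=\log M$. Taking logarithms in (8),
$$T^2-T\log T+O(T)\ge L-O_\varepsilon(1+\log L).$$
Taking square roots gives $T-\frac12\log T\ge\sqrt L-O_\varepsilon(1)$. In particular $\log T\ge\frac12\log L-O_\varepsilon(1)$, and hence $T\ge\varphi(M)-O_\varepsilon(1)$. Let $S$ be an $S_I$ that requires the most steps. ∎

For fixed $\varepsilon$, Theorems 1 and 2 determine the worst-case number of steps to within an additive constant. The restriction $\varepsilon<1/2$ cannot be relaxed.³

**Corollary 1:** Fix $0<\varepsilon<1/2$. Let $T(n,\varepsilon)$ be the least $T$ such that every nonempty closed convex set $S$ of probability functions on $n$ atoms is within interval distance $\varepsilon$ of a $T$-step outcome.

(a) As $n\to\infty$, $T(n,\varepsilon)$ is of order $\sqrt n$.

(b) If $\varepsilon<1/6$, and $H_2$ is the binary entropy function, then
$$\sqrt{(1-H_2(3\varepsilon))\,n}-O_\varepsilon(1)\le T(n,\varepsilon)\le\sqrt n+\tfrac14\log n+C\log(1/\varepsilon).$$

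(c) With $O(\sqrt{n\log(1/\varepsilon)}+\log(1/\varepsilon))$ steps, the outcome itself can be brought within Hausdorff distance $\varepsilon$ of any such $S$, in the norm $\|\cdot\|$.

**Proof:** For the upper bounds in (a) and (b), choose for each of the $2^n$ events a member of $S$ that maximizes its probability, and apply Theorem 1. For the lower bound in (a), use the sets of Theorem 2 with $\log M$ a small constant multiple of $n$, adding unused atoms if necessary.

For the lower bound in (b), choose sets of size $\lfloor n/2\rfloor$ greedily, so that all symmetric differences have size at least $3\varepsilon n$. Each choice excludes at most $2^{H_2(3\varepsilon)n}$ sets. We obtain at least $2^{(1-H_2(3\varepsilon))n}/(n+1)$ sets, and (8) applies with $\gamma=1-3\varepsilon$.

For (c), apply Theorem 1 with error $\varepsilon/2$ to an $\varepsilon/2$-net in $S$. The usual volume argument gives such a net with at most $(5/\varepsilon)^n$ points. ∎

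**Corollary 2:** For every $0<\varepsilon<1/2$ there is a constant $C'_\varepsilon$ with the following property. For every $T\ge0$ there is a model with at most $T+C'_\varepsilon$ steps whose outcome is at interval distance greater than $\varepsilon$ from every $T$-step outcome over the same frame.

**Proof:** Fix $\varepsilon'\in(\varepsilon,1/2)$, and take the least $M\ge2$ with $\varphi(M)-C_{\varepsilon'}>T$. Since $\varphi$ has bounded increments, $\varphi(M)\le T+O_\varepsilon(1)$. Theorem 2 supplies a set at distance greater than $\varepsilon'$ from every $T$-step outcome. Approximate it within $\varepsilon'-\varepsilon$ by Theorem 1, and use the triangle inequality. ∎

**7.** These results can be read in terms of betting. Suppose that an agent uses upper and lower probabilities as selling and buying prices for tickets that pay a dollar. Take $T=0$ and $\varepsilon=0.49$ in Corollary 2. There is then an agent who starts with a belief function and follows Jeffrey's rule, and whose final prices differ from those of every belief function by more than 49 cents on some ticket. Dempster's rule always returns a belief function, so no choice of prior, enlarged frame or support functions lets it reproduce this agent's prices. Conditioning a core on certain evidence does no better, as the case $T=1$ shows.

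In the other direction, Corollary 1(c) approximates simultaneously the upper and lower expectations of all utilities with values in $[0,1]$. If we see only an agent's final prices on $\Theta$, and only to finite precision, then no coherent prices rule out the hypothesis that the agent began with a belief function.

The construction makes full use of the freedom to choose the frame and the evidence. Its masses differ enormously in size, and some of its observations are nearly certain. I make no claim that ordinary bodies of evidence behave in this way. The lower bound, however, allows all of the same freedom.

Thus belief functions, which form a special class of initial states and remain special under certain evidence, can approximate every convex set under repeated uncertain evidence. At any fixed interval error below $1/2$, the worst-case cost of $M$ extreme points is $\varphi(M)$ observations, up to an additive constant.

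---

**Table I**

Unnormalized weights in the proof of Theorem 1, omitting $o(1)$ terms. The weights on $\Theta$ never change.

| After stage | Steps used | Weight of $c\in D$ | Weight of $\Theta'$ | Ratio in each unused pair $(a_i,b_i)$, $i\ge1$ |
|---|---|---|---|---|
| start | 0 | $\mu(c)$ | $\eta$ | $1$ |
| (iii) | $r+2$ | $x^c\mu(c)$ | $\eta$ | $1$ |
| (iv) | $r+3$ | $x^c\mu(c)$ | $\eta s$ | $s$ |
| (v), transfer $j$ | $r+3+2j$ | $x^c\mu(c)$ | $\eta s^{2^j}$ | $s^{2^j}$ |
| (vi) | $r+2h+4$ | $x^c\mu(c)$ | $\eta s^{2^h}$ | none remain |

**Notes**

1. Replacing the current set by its convex hull, or by its intervals, after every step is a different procedure, and the theorems are not asserted for it. Taking the convex hull at the end changes no interval. The step counts also depend on the restriction to two-cell partitions, which is the form of the rule in Kyburg's Lemma 2.

2. The two steps with $q=1$ are inessential. The final probability function is jointly continuous in $P$ and the $q_t$, the core is compact, and the error estimates have slack. Both steps may therefore be given a value of $q$ slightly below 1.

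3. Given a nonempty set $S$, choose $Q\in S$, and average the mass function of $Q$ with the vacuous mass function. For nonempty $A$ the plausibility is $(1+Q(A))/2$, while the upper probability under $S$ lies in $[Q(A),1]$. So error $1/2$ needs no steps at all.

**References**

Badanidiyuru, A., S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden (2012), "Sketching Valuation Functions," *Proceedings SODA*, 1025–1035.

Balcan, M.-F., and N. J. A. Harvey (2011), "Learning Submodular Functions," *Proceedings STOC*, 793–802.

Basu, S., R. Pollack and M.-F. Roy (2006), *Algorithms in Real Algebraic Geometry*, second edition, Springer, Berlin.

Benczúr, A. A., and D. R. Karger (1996), "Approximating s-t Minimum Cuts in Õ(n²) Time," *Proceedings STOC*, 47–55.

Caprio, M., and R. Gong (2023), "Dynamic Precise and Imprecise Probability Kinematics," *Proceedings of Machine Learning Research* 215, 72–83.

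Collins, G. E. (1975), "Quantifier Elimination for Real Closed Fields by Cylindrical Algebraic Decomposition," *Lecture Notes in Computer Science* 33, 134–183.

Dempster, A. P. (1967), "Upper and Lower Probabilities Induced by a Multivalued Mapping," *Annals of Mathematical Statistics* 38, 325–339.

Devanur, N. R., S. Dughmi, R. Schwartz, A. Sharma and M. Singh (2013), "On the Approximation of Submodular Functions," arXiv:1304.4948.

Diaconis, P., and S. Zabell (1982), "Updating Subjective Probability," *Journal of the American Statistical Association* 77, 822–830.

Fagin, R., and J. Y. Halpern (1991), "A New Approach to Updating Beliefs," *Uncertainty in Artificial Intelligence* 6, 347–374.

Frank, A., and É. Tardos (1988), "Generalized Polymatroids and Submodular Flows," *Mathematical Programming* 42, 489–563.

Goldberg, P. W., and M. R. Jerrum (1995), "Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers," *Machine Learning* 18, 131–148.

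Jaffray, J.-Y. (1992), "Bayesian Updating and Belief Functions," *IEEE Transactions on Systems, Man, and Cybernetics* 22, 1144–1152.

Jeffrey, R. (1965), *The Logic of Decision*, McGraw-Hill, New York.

Kahn, J., J. Komlós and E. Szemerédi (1995), "On the Probability That a Random ±1-Matrix Is Singular," *Journal of the American Mathematical Society* 8, 223–240.

Kyburg, H. E., Jr. (1984), "Bayesian and Non-Bayesian Evidential Updating," Technical Report 139, University of Rochester.

Langberg, M., and L. J. Schulman (2010), "Universal ε-Approximators for Integrals," *Proceedings SODA*, 598–607.

Miranda, E., and A. Van Camp (2023), "A Study of Jeffrey's Rule with Imprecise Probability Models," *Proceedings of Machine Learning Research* 215, 344–355.

Pollack, R., and M.-F. Roy (1993), "On the Number of Cells Defined by a Set of Polynomials," *Comptes Rendus de l'Académie des Sciences, Paris* 316, 573–577.

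Škulj, D. (2006), "Jeffrey's Conditioning Rule in Neighbourhood Models," *International Journal of Approximate Reasoning* 42, 192–211.

Stewart, R. T., and I. Ojea Quintana (2018), "Learning and Pooling, Pooling and Learning," *Erkenntnis* 83, 369–389.

Tabia, K. (2022), "Updating Probability Intervals with Uncertain Inputs," *Proceedings IJCAI*.

Zuev, Yu. A. (1989), "Asymptotics of the Logarithm of the Number of Threshold Functions of the Algebra of Logic," *Soviet Mathematics Doklady* 39, 512–513.
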